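# An elementary proof of the risk bound for randomly projected quantile ridge regression

Claude

*Autonomous unpublished manuscript*

Zhou et al. (2021) bounded the risk of quantile ridge regression after a random projection, using symmetrization, contraction and a Talagrand-type concentration inequality. We give a self-contained proof in which these tools are replaced by a shift of a Gaussian density and the convexity of the check loss. Quadratic growth of the risk is needed only near the true parameter.

**KEYWORDS**
Gaussian perturbation, linear quantile regression, random projection, ridge regression

## 1 | INTRODUCTION

Quantile regression (Koenker & Bassett, 1978) with many predictors is often regularized by the ridge penalty of Hoerl and Kennard (1970), and it becomes cheaper to fit when the predictors are replaced by a few random linear combinations. Zhou et al. (2021) bounded the risk of the resulting estimator in terms of the spectrum of the design. Their proof controls the supremum of an empirical process by symmetrization, the contraction inequality, a local Rademacher complexity estimate and a Talagrand-type inequality. Related analyses of nonsmooth convex losses also rest on empirical process theory; see Alquier et al. (2019), Chinot et al. (2020) and, for random subspaces, Della Vecchia et al. (2020).

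We prove the same bound with none of these tools. The probabilistic ingredients are a change of variables in a Gaussian integral and the inequalities of Jensen, Cauchy–Schwarz and Markov. The change of variables controls Gaussian averages of the loss. The obstacle is to remove the average, since a lower bound on the empirical loss is needed and Jensen's inequality gives an upper bound. We therefore average around a *midpoint*. For convex $h$ and a Gaussian vector $\zeta$,

$$h(v)\ \ge\ 2E\,h\big((v+\zeta)/2\big)-E\,h(\zeta),$$

and the last term does not depend on $v$.

The other ingredients are known. Lemma 1 is the Gaussian case of the PAC-Bayesian inequality (McAllester, 1999; Catoni, 2007). That method was applied to least squares by Audibert and Catoni (2011), to lower tails of quadratic forms by Oliveira (2016), and to sums of random vectors by Catoni and Giulini (2017) and Zhivotovskiy (2024). These are the closest arguments to ours. Gaussian averages of linear and quadratic forms are explicit, and the midpoint inequality takes the place of that computation here. The splitting of the loss into a linear and a nonnegative part follows Knight (1998) and Mendelson (2018). Localization by convexity is standard (see, e.g., Chinot et al., 2020). The deterministic Lemma 2 is due to Zhou et al. (2021), and we include its proof.

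## 2 | RANDOM PROJECTION METHOD

Let $(x_i,y_i)$, $i\le n$, be an i.i.d. sample from the model $y=x^\top\beta_0+\epsilon$, where $x\in\mathbb R^p$, $\|x\|\le K$ and $\Pr(\epsilon\le0\mid x)=\tau\in(0,1)$. Put $\rho_\tau(z)=z(\tau-I\{z\le0\})$. For a $p\times s$ matrix $S$, the estimator is

$$\tilde\beta=\mathop{\arg\min}_{\beta\in\operatorname{range}(S)}\ \frac1n\sum_{i=1}^n\rho_\tau(y_i-x_i^\top\beta)+\lambda\|\beta\|^2 .$$

Write $\|v\|_Q^2=v^\top Qv$. Let $\Sigma=E[xx^\top]$ have eigenvalues $\sigma_1\ge\dots\ge\sigma_p$. Fix $r\le s$ and split its spectral decomposition as $\Sigma=U_1D_1U_1^\top+U_2D_2U_2^\top$, with the $r$ largest eigenvalues in $D_1$. Put $s_{r+1}=\sum_{j>r}\sigma_j$.

The matrix $S$ is drawn independently of the data, and we condition on it. For some $\eta,\kappa\in(0,1)$, it is assumed to have the subspace embedding and matrix multiplication properties (Wang et al., 2018):

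(SEP) $\|U_1^\top SS^\top U_1-I\|_{op}\le\eta$.

(MMP) $\|U_1^\top SS^\top W-U_1^\top W\|_F^2\le\kappa\|W\|_F^2$. We need this only for $W=U_2$ and $W=U_2D_2^{1/2}$.

The distributional assumptions are those of Zhou et al. (2021).

**Assumption (A).** For some $a>0$ and all $\beta$, $E[\rho_\tau(y-x^\top\beta)-\rho_\tau(y-x^\top\beta_0)]\ge a\|\beta-\beta_0\|_\Sigma^2$.

**Assumption (B).** Given $x$, the error $\epsilon$ has a density bounded by a constant $M$.

Fix constants $c,t>0$. For $u>c/\sqrt n$, define

$$\delta=\frac1n\sum_{j=1}^p\frac{\sigma_j}{\sigma_j+u^2},\qquad A_n=A_n(u)=u\sqrt\delta,\qquad R=\sqrt{1+\kappa(p-r)}\,\|\beta_0\|,$$

and let $b=SS^\top U_1(U_1^\top SS^\top U_1)^{-1}U_1^\top\beta_0\in\operatorname{range}(S)$. The constants $C,C_0,C_1,\dots$ depend only on $a,M,K,\eta,c,t$ and the constants implicit in the choice of $\lambda$.

**Theorem 1** (Zhou et al., 2021). *Suppose that (A), (B), SEP and MMP hold, and let $\lambda\asymp A_n/\|b\|$ (the original choice) or $\lambda\asymp A_n/R$. Then, with probability at least $1-\exp\{-tn(A_n/u)^2\}$,*

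$$\|\tilde\beta-\beta_0\|_\Sigma^2\le CA_n\sqrt{1+\kappa(p-r)}\,\|\beta_0\|+C(A_n/u)^2+C(\sigma_{r+1}+\kappa s_{r+1})\|\beta_0\|^2. \tag{1}$$

A Lipschitz loss satisfies (A) on all of $\mathbb R^p$ only in a degenerate model (Remark 1). We therefore prove a more general statement, which asks for (A) only near $\beta_0$. Put

$$\bar A=A_n+K\delta,\qquad \Delta=\bar AR+\delta+(\sigma_{r+1}+\kappa s_{r+1})\|\beta_0\|^2 .$$

**Theorem 2.** *Suppose that (B), SEP and MMP hold, and let $\lambda\asymp\bar A/\|b\|$ or $\lambda\asymp\bar A/R$. There is a constant $C_0$ such that, if the inequality in (A) holds whenever $\|\beta-\beta_0\|_\Sigma^2\le C_0\Delta$, then $\|\tilde\beta-\beta_0\|_\Sigma^2\le C_0\Delta$ with probability at least $1-e^{-tn\delta}$.*

The proof uses two short lemmas. Let $P$ and $P_n$ denote the population and sample means over $(x,\epsilon)$. Let $H=\Sigma+u^2I$, and let $E_\xi$ denote expectation over an independent vector $\xi\sim N(0,(nH)^{-1})$. Then

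$$E_\xi\|\xi\|_\Sigma^2=\delta,\qquad E_\xi(x^\top\xi)^2\le K^2/(nu^2)\le C. \tag{2}$$

**Lemma 1.** Let $f_w(x,\epsilon)$, $w\in\mathbb R^p$, be jointly measurable, with $|f_w|/(1+\|w\|)$ bounded. There is a function $Z$ of the data with $Ee^Z\le1$ such that, for all $v\in\mathbb R^p$ simultaneously,

$$E_\xi P_nf_{v+\xi}\le E_\xi P(e^{f_{v+\xi}}-1)+\tfrac12\|v\|_H^2+Z/n .$$

*Proof of Lemma 1.* Put $G(w)=nP_nf_w-nP(e^{f_w}-1)$ and $Z=\log E_\xi e^{G(\xi)}$. With $m=Pe^{f_w}$, independence gives $Ee^{G(w)}=(me^{1-m})^n\le1$, so $Ee^Z\le1$. Shifting the Gaussian density by $v$ and applying Jensen's inequality,

$$Z=\log E_\xi\exp\Big\{G(v+\xi)-nv^\top H\xi-\frac n2\|v\|_H^2\Big\}\ge E_\xi G(v+\xi)-\frac n2\|v\|_H^2 .\qquad\square$$

**Lemma 2.** $\|b-\beta_0\|\le CR$ and $\|b-\beta_0\|_\Sigma^2\le C(\sigma_{r+1}+\kappa s_{r+1})\|\beta_0\|^2$.

*Proof of Lemma 2.* Since $U_1^\top(b-\beta_0)=0$, the two norms equal $\|W^\top(b-\beta_0)\|$ for $W=U_2$ and $W=U_2D_2^{1/2}$, respectively. In both cases $U_1^\top W=0$, so MMP and SEP give

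$$\|W^\top(b-\beta_0)\|\le\Big(\frac{\sqrt\kappa\,\|W\|_F}{1-\eta}+\|W\|_{op}\Big)\|\beta_0\| .$$

The pair $(\|W\|_F^2,\|W\|_{op}^2)$ is at most $(p-r,1)$ in the first case and equals $(s_{r+1},\sigma_{r+1})$ in the second. $\square$

*Proof of Theorem 2.* We may assume $\Sigma\ne0$. We may also assume that the denominator of $\lambda$ is nonzero, since otherwise $\lambda=\infty$, $\tilde\beta=0=b$ and Lemma 2 applies.

Put $\psi=\tau-I\{\epsilon\le0\}$ and

$$h_v=\rho_\tau(\epsilon-x^\top v)-\rho_\tau(\epsilon)+\psi x^\top v=\int_0^{x^\top v}\big(I\{\epsilon\le z\}-I\{\epsilon\le0\}\big)\,dz .$$

The function $h_v$ is convex in $v$. Since $E[\psi\mid x]=0$, its mean is the excess risk in (A) at $\beta_0+v$. The integral and (B) give

$$0\le h_v\le|x^\top v|,\qquad Ph_v\le M\|v\|_\Sigma^2. \tag{3}$$

Set $\mu=\bar A/R$, $\gamma=\Delta/\delta$ and $\|v\|_*^2=\|v\|_\Sigma^2+\mu\|v\|^2$. Then $\gamma\ge1+KR$ and $\gamma\mu\ge\bar A^2/\delta\ge u^2+K^2\delta$, so

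$$\|v\|_H^2+K^2\delta\|v\|^2\le\gamma\|v\|_*^2. \tag{4}$$

By Lemma 2, we have $\|b-\beta_0\|_*^2+\lambda\|b\|^2\le C\Delta$ and $\lambda\ge\mu/C$. Decrease $a$ so that $a\le1$ and $\lambda\ge a\mu$.

Let $L\ge1$ be a constant, fixed at the end, with $\|b-\beta_0\|_*\le L\sqrt\Delta$, and take $C_0=L^2$. No other constant below depends on $L$. Suppose that $\|\tilde\beta-\beta_0\|_*>L\sqrt\Delta$. Then the segment from $b$ to $\tilde\beta$ contains a point $\beta=\beta_0+v$ with $\|v\|_*=L\sqrt\Delta$. By convexity the objective is no larger at $\beta$ than at $b$, that is,

$$P_nh_v+\lambda\|\beta\|^2\le P_n\psi x^\top(\beta-b)+P_nh_{b-\beta_0}+\lambda\|b\|^2. \tag{5}$$

We bound the three sample means by applying Lemma 1 to three nonrandom families $f_w$.

*The linear term.* Take $f_w=\psi x^\top w$ and the shift $v'=(\beta-b)/(2L\gamma)$. Since $\gamma\|v'\|_*^2\le\delta$, inequality (4) gives $\|v'\|_H^2\le\delta$ and $|x^\top v'|\le1$. For fixed $(x,\epsilon)$, the variable $Y=\psi x^\top(v'+\xi)$ is thus normal with bounded mean and variance. By the Cauchy–Schwarz inequality and $E_\xi Y^4\le3(E_\xi Y^2)^2$,

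$$E_\xi(e^Y-1-Y)\le E_\xi\big[Y^2e^{|Y|}\big]\le CE_\xi Y^2 .$$

Also $PY=0$ and $E_\xi PY^2\le2\delta$. Lemma 1 gives $P_n\psi x^\top v'\le C\delta+Z_1/n$, or

$$P_n\psi x^\top(\beta-b)\le CL\Delta+2L\gamma Z_1/n. \tag{6}$$

*The midpoint.* Let $\theta=4\sqrt\gamma/a$. Take $f_w=-ah_{\theta w/2}$ and the shift $v/\theta$. Use $e^{-z}-1\le-z+z^2/2$ for $z\ge0$, together with (2)–(4), to get

$$-aE_\xi P_nh_{(v+\theta\xi)/2}\le-aE_\xi Ph_{(v+\theta\xi)/2}+\frac{a^2}8\big(\|v\|_\Sigma^2+\theta^2\delta\big)+\frac{a^2}{32}\|v\|_*^2+\frac{Z_2}n .$$

On the left, convexity gives $2h_{(v+\theta\xi)/2}\le h_v+h_{\theta\xi}$. On the right, Jensen's inequality and the local form of (A) give $E_\xi Ph_{(v+\theta\xi)/2}\ge Ph_{v/2}\ge a\|v\|_\Sigma^2/4$. Since $\theta^2\delta=16\Delta/a^2$,

$$P_nh_v+P_nE_\xi h_{\theta\xi}\ge\frac a4\|v\|_\Sigma^2-\frac a{16}\|v\|_*^2-C\Delta-\frac{2Z_2}{an}. \tag{7}$$

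*The fixed terms.* Let $q=h_{b-\beta_0}+E_\xi h_{\theta\xi}$. By (2), (3) and Lemma 2, we have $0\le q\le CKR+C\theta\le C_1\gamma$ and $Pq\le C\Delta$. Take $f_w=q/(C_1\gamma)$ and the shift $0$. Since $e^z-1\le2z$ on $[0,1]$,

$$P_nq\le C\Delta+C_1\gamma Z_3/n. \tag{8}$$

Now add $P_nE_\xi h_{\theta\xi}$ to both sides of (5) and insert (6)–(8). As $\mu\|\beta_0\|^2\le\Delta$, we have $\lambda\|\beta\|^2\ge a\mu\|v\|^2/4-\Delta$. Hence

$$\frac{3a}{16}L^2\Delta=\frac{3a}{16}\|v\|_*^2\le CL\Delta+\frac1n\Big(2L\gamma Z_1+\frac2aZ_2+C_1\gamma Z_3\Big). \tag{9}$$

The coefficients of $Z_1,Z_2,Z_3$ in the bracket are positive and nonrandom, with sum at most $CL\gamma$. The corresponding weighted average $\bar Z$ satisfies $Ee^{\bar Z}\le1$ by convexity. By Markov's inequality, $\bar Z\le tn\delta$ with probability at least $1-e^{-tn\delta}$. On this event the right side of (9) is at most $CL\Delta$, so $L\le C_2$. Fixing $L>C_2$ gives a contradiction. On this event, therefore, $\|\tilde\beta-\beta_0\|_\Sigma^2\le\|\tilde\beta-\beta_0\|_*^2\le L^2\Delta$. $\square$

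*Proof of Theorem 1.* If $A_n\le Cu^2$, then $\delta=A_n^2/u^2\le CA_n$. Thus $\bar A\asymp A_n$, and Theorem 2 gives (1). No other case occurs when (A) holds globally: by (3), $a\|v\|_\Sigma^2\le Ph_v\le\|v\|_\Sigma$ for every $v$, which forces $\Sigma=0$ and $A_n=0$. $\square$

**Remark 1.** The last line shows that Theorem 1, read literally, concerns only $\Sigma=0$. Chinot et al. (2020) point out this defect of global growth conditions for Lipschitz losses. The substance of the result is Theorem 2, whose proof does not use the degeneracy. It gives (1), with the original $\lambda$ and probability, under the local assumption whenever $A_n\le Cu^2$.

The original argument needs the same condition. Lemma 2 of Zhou et al. (2021) quotes a concentration inequality at level $e^{-z}$ with last term $\sqrt z/n$, where the correct order is $z/n$. At $z\asymp n\delta$, this term is $O(A_n)$ exactly when $A_n=O(u^2)$.

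**Remark 2.** If $R$ is bounded, the extra term $K\delta R$ in $\Delta$ is $O(\delta)$, so Theorem 2 gives the bound (1) under the local assumption for every $u>c/\sqrt n$. Section 3 shows that (1) can fail under the local assumption when neither $R$ nor $A_n/u^2$ is bounded.

## 3 | AN EXAMPLE

This section is not needed for the proofs above. It shows that the term $K\delta$ cannot be deleted from Theorem 2, however $\lambda$ is chosen.

For a large integer $m$, let $k=m^2$, $p=m^3$ and $n=p^3$. Take $\tau=1/2$, $S=I$, $r=p$ and $\beta_0=-ke_1$, where $e_1$ is the first coordinate vector. An observation is of one of two kinds:

- With probability $1-1/n$ it is *regular*: $x$ is uniform on $\{\pm n^{-1/2}\}^p$ and $\epsilon$ is independent and uniform on $[-1,1]$.
- With probability $1/n$ it is *irregular*: $x=e_1$ and $\epsilon$ is uniform on $[-2k,2k]$.

Then $K=1$, $M=1/2$ and $I/(2n)\preceq\Sigma\preceq2I/n$. For $\|v\|\le p$, a regular observation has $|x^\top v|\le1$ and $E[h_v\mid x]=(x^\top v)^2/4$. Hence (A) holds with $a=1/16$ for $\|v\|_\Sigma^2\le1/(2p)$. For $u\asymp n^{-1/2}$ we have $n\delta\asymp p$ and $\Delta\asymp kp/n=o(1/p)$, so the local assumption of Theorem 2 is satisfied. The right side of (1) is of order $(k\sqrt p+p)/n=o(k^2/n)$.

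Consider the event that exactly $k$ observations are irregular and all of them have $\epsilon\ge k$. Its probability is

$$\binom nk(4n)^{-k}(1-1/n)^{n-k}\ge(4k)^{-k}/e=e^{-o(p)} .$$

Condition on this event. Let $\sum'$ denote summation over the regular observations, and put $g=\sum'\psi x$. For $\|v\|\le k$, the change in $n$ times the objective from $\beta_0$ to $\beta_0+v$ is

$$F(v)={\sum}'h_v-g^\top v-kv_1/2+n\lambda(\|v\|^2-2kv_1).$$

With $v^*=ke_1/4$, we have $E\|g\|^2\le p/4$ and $E\sum'h_{v^*}\le k^2/64$. By Markov's inequality, both $\|g\|\le\sqrt p$ and $\sum'h_{v^*}\le k^2/16$ hold with conditional probability at least $1/2$. In that case, for large $m$ and every $\lambda\ge0$,

$$F(v^*)\le-(1+n\lambda)k^2/32,\qquad\inf_{\|v\|\le k/100}F(v)\ge-(1+n\lambda)k^2/50 .$$

Therefore $\|\tilde\beta-\beta_0\|>k/100$ and $\|\tilde\beta-\beta_0\|_\Sigma^2\ge k^2/(20000\,n)$. So (1) fails with probability at least $e^{-o(p)}$, which exceeds $e^{-tn\delta}$ for any fixed $t>0$ once $m$ is large.

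## 4 | CONCLUSION

We derived the risk bound for randomly projected quantile ridge regression from one Gaussian shift inequality and convexity, without empirical process theory. The argument needs only local growth of the risk, and it identifies a term that must in general be added under that weaker assumption. The projection enters only through Lemma 2, so the same proof applies to any subspace that is independent of the data and contains a vector satisfying the bounds of that lemma.
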